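# ResNet-type Convolutional Neural Networks Learn to Solve Unknown Well-posed Local Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality proofs for ResNet-type convolutional neural networks (CNNs) usually make the network imitate a sum of small networks and assume that a global empirical risk minimizer is available. We study targets for which such sums are inadequate. The target is the solution, at one site, of an unknown nonlinear equation imposed at every site of a periodic lattice. We assume that the equation is given by a $\beta$-Hölder function of $q$ variables, with $\beta>1$, and that a small residual implies a small error. It need not be contractive, monotone or causal. We prove that a constant-channel ResNet, grown one block at a time from $N$ noisy scalar labels, attains the squared error $\tilde O(N^{-2\beta/(2\beta+q)})$. This rate is minimax optimal up to logarithms and independent of the number $D$ of sites, and training takes $\tilde O(DN^2)$ operations. On the same class, sums of small networks and kernel methods attain no polynomial rate. If the equation may differ at a single site, no efficient statistical query algorithm attains one either.

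## 1. Introduction

Oono and Suzuki (2019) proved that dense ResNet-type CNNs with a constant number of channels are nearly minimax optimal on Hölder classes. They arrange in series the blocks of a *block-sparse* fully-connected network (FNN), which is a sum of small networks. No block uses the output of another, and only one spatial position carries the result. They asked when CNNs can do better than the FNNs they imitate, and suggested looking at targets with repetition. Their estimator is a global minimizer, and no method for computing it is given.

We study a basic form of repetition, in which the same local law holds everywhere. An input field $x$ determines a field $u$ through

$$u_t=g\big(x_t,(u_{t+s})_{s\in S}\big)\qquad\text{at every site }t.\tag{1}$$

Recursive filters, variational image models and discretized differential equations have this form. The learner does not know $g$. It sees $x$ and a noisy value of $u_0$, and never sees the neighbouring values on which $g$ acts. In general $u_0$ depends on all the inputs.

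Metric entropy suggests that the problem is statistically no harder than estimating $g$. The difficulty is computational. Fitting $g$ through the solution of (1) is a non-convex problem. Regressing repeatedly on estimated neighbours imitates fixed-point iteration, which can diverge even when (1) is well conditioned.

We show that growing a ResNet avoids both obstacles. Weight sharing makes the predictions at the unlabelled sites as accurate as the prediction at the labelled site. Well-posedness then guarantees a local correction that removes a fixed fraction of the error of *any* current predictor, down to the approximation error. The correction is a product of two factors. One is the residual of (1), which must be approximated accurately but is nonlinear in only $q$ variables. The other depends on the unknown solution and on many variables, but is needed only to constant accuracy. Hence only $q$ enters the exponent.

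Our contributions are the following.

- We give an estimation bound for every training procedure that gains enough with each new block, and a least squares implementation of such a procedure (Theorems 1 and 2).
- We prove that these procedures learn every well-posed smooth local equation at the minimax rate, up to logarithms and uniformly in the lattice size (Theorems 3 and 4, Corollary 1). This is the main result.
- We show that block-sparse FNNs with small blocks, and all linear estimators, have no polynomial rate on this class (Theorem 5).
- We show that breaking the repetition at one site preserves the statistical rate but defeats all efficient statistical query algorithms (Theorem 6).

## 2. Related Work

Table 1 compares the closest results.

| | Targets | Estimator | Guarantee |
|---|---|---|---|
| Oono & Suzuki (2019) | Hölder, Barron | Global minimizer | Nearly minimax (Hölder) |
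| Bühlmann & McNeil (2002) | Contractive causal recursions | Iterated smoothing | Consistency |
| Daniely (2026) | Hierarchies with labelled intermediate nodes | Layer-wise training | Polynomial sample size |
| This paper | Well-posed local equations | Block-wise training | Nearly minimax |

*Table 1. Targets, estimators and guarantees.*

Later estimation theories for CNNs also analyze global minimizers (Liu et al., 2021; Okumoto & Suzuki, 2022; Yang et al., 2024). So does the theory of Schmidt-Hieber (2020) for compositions of bounded depth. Convolutional kernels avoid the curse of dimensionality for sums of functions of small patches (Favero et al., 2021). Boullé et al. (2023) learn solution operators of linear elliptic equations from complete input-output pairs.

Huang et al. (2018) and Nitanda and Suzuki (2018) analyze block-wise training as boosting. The hierarchies of Daniely (2026) can be arbitrarily deep, but they are acyclic and every node is labelled. Equation (1) can be cyclic, and we observe one label per example. Regression on earlier predictions is used in auto-context (Tu & Bai, 2010). Its analyses for volatility models (Bühlmann & McNeil, 2002) and fitted value iteration (Munos & Szepesvári, 2008) rely on contraction. We know of no earlier efficient, rate-optimal learner under well-posedness alone.

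Several of our tools are borrowed. Replacing a predictor on one region at a time is the update of Tosh and Hsu (2022) and Globus-Harris et al. (2022), and its geometric convergence is the greedy set cover argument. We select the depth as in Barron et al. (2008). The descent direction is a secant version of Landweber's (1951) iteration. Our locality lemma applies Widman's (1971) hole-filling argument; its linear counterpart is due to Demko et al. (1984). The lower bounds use dimension counting (Allen-Zhu & Li, 2019), nearly orthogonal families (Blum et al., 1994) and periodic targets (Shamir, 2018).

## 3. Problem Setting

### 3.1. Regression on a Lattice

The sites form a finite abelian group $G$ of order $D$, such as a discrete circle or torus. Inputs lie in $\mathcal X=([-1,1]^a)^G$, and $(\tau_tx)_s=x_{s+t}$ is the shift. We observe $N\ge3$ independent copies $(X^i,Y^i)$ of $(X,Y)$, where

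$$Y=f^\circ(X)+\xi,\qquad |f^\circ|\le1,$$

and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$.

The law of $X$ is shift invariant and otherwise arbitrary. Shift invariance holds automatically if a field with any law is labelled at a uniformly random site and recentred there.

We write $\|\cdot\|$ for the $L^2$ norm under this law and $\bar f$ for $f$ clipped to $[-1,1]$. The empirical error is $\hat{\mathcal R}(f)=N^{-1}\sum_i(Y^i-f(X^i))^2$. No constant in this paper depends on $G$ or on the law of $X$.

### 3.2. Convolutional Neural Networks

Fix a window $W\subset G$ containing $0$. A convolutional layer sends a multichannel field $z$ to $\big(\sum_{s\in W}w_sz_{t+s}-b\big)_+$, $t\in G$. A *block* is a composition of such layers.

**Definition 1 (Network).** A network pads $x$ with zero channels and applies maps $z\mapsto z+\mathrm{Block}(z)$ in turn. Blocks output zero on the input channels. Let $v_t$ be the difference of two designated non-input channels at site $t$. The output is $f(x)=v_0$.

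This is the architecture of Oono and Suzuki with circular padding, a fixed readout and protected input channels. Weight sharing gives $v_t=f(\tau_tx)$. The next block can therefore read

$$Z_f(x)=\big((x_t)_{t\in W},\,(\bar f(\tau_tx))_{t\in W}\big)\in[-1,1]^Q,\qquad Q=(a+1)|W|.$$

We use this notation for any measurable $f$.

Fix a degree $k\ge1$ and put $d=\binom{Q+k}{k}$. Let $B$ be the least power of two with $B\ge6dN^2$. A *box* is a product of $Q$ half-open dyadic subintervals of $[-2,2)$, each of length at least $1/B$. Let $\mathcal P$ be the set of polynomials on $\mathbb R^Q$ of degree at most $k$ with coefficients in $[-B,B]$.

Appendix A defines *basic blocks*, which replace the prediction by a polynomial on a box. They have $O(1)$ channels, $O(\log N)$-bit weights and depth $O(\log N)$. Their depth is three when $k=1$.

Let $\mathcal B$ be the family of **all** blocks within these size bounds, or any subfamily containing the basic blocks. No sparsity is imposed. From now on, networks use blocks from $\mathcal B$. Set

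$$\nu=64+2\sigma^2,\qquad \lambda=\frac{4\nu\log(2|\mathcal B|)}{N}=O\Big(\frac{\log^2N}{N}\Big).$$

### 3.3. Training by Growth

An *offset* is a number $o=jB^{-3}$ with integer $0\le j<B^2$. It is *clean* for $f$ if every coordinate of every $Z_f(X^i)$ is at distance at least $B^{-3}/2$ from $o+B^{-1}\mathbb Z$. Each coordinate excludes at most one offset and $NQ<B^2$, so a clean offset exists. Using the smallest one, define

$$\mathrm{Gain}(f)=\max_{R,\ p\in\mathcal P}\ \frac1N\sum_{i:\,Z_f(X^i)\in R+o}\Big[(Y^i-f(X^i))^2-(Y^i-p(Z_f(X^i)))^2\Big].$$

Here $R$ ranges over boxes and $o$ is added to every coordinate. Some box contains no data, so $\mathrm{Gain}(f)\ge0$.

**Definition 2 (Growth path).** A growth path is a sequence $f_0=0,f_1,\dots,f_N$, where $f_m$ is a network with $m$ blocks and

$$\hat{\mathcal R}(f_{m+1})\le\hat{\mathcal R}(f_m)-\tfrac12\mathrm{Gain}(f_m)+\lambda .\tag{2}$$

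Its estimator is $\hat f=\bar f_{\hat m}$, where $\hat m$ minimizes $\hat{\mathcal R}(f_m)+\lambda m$.

The network $f_{m+1}$ need not keep the earlier blocks unchanged.

## 4. Main Theorems

All proofs are in the appendices.

### 4.1. Optimization

**Theorem 1.** *Suppose $\max_i|Y^i|\le N$. To any network $f$ with $\hat{\mathcal R}(f)\le N^2$ one can append a basic block that lowers $\hat{\mathcal R}$ by at least $(\mathrm{Gain}(f)-1/N)_+$. Repeating this step computes a growth path in $\tilde O(DN^2)$ arithmetic operations.*

Any method that does at least as well at each step also produces a growth path. Examples are minimizing over the new block, following each step with end-to-end training within $\mathcal B$ that does not increase $\hat{\mathcal R}$, and global minimization.

### 4.2. Estimation

For a box $R$, let $R^+$ be the set of points of $[-1,1]^Q$ within sup-distance $1/B$ of $R$. A *patchwork* is a list of pairs $(R_j,p_j)$ such that the boxes partition $[-2,2)^Q$, $p_j\in\mathcal P$, and $|p_j|\le3$ on $R_j^+$. Its error on top of $f$ is

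$$\mathrm{err}(x)=\max\big\{|p_j(Z_f(x))-f^\circ(x)|:\ Z_f(x)\in R_j^+\big\}.$$

**Definition 3 (Correctability).** Let $0<\gamma\le1$. The target $f^\circ$ is $(n,\gamma,\varepsilon)$-correctable if every measurable $f$ admits a patchwork with at most $n$ pieces such that

$$\|\mathrm{err}\|\le(1-\gamma)\|\bar f-f^\circ\|+\varepsilon .$$

**Theorem 2.** *Let $f^\circ$ be $(n,\gamma,\varepsilon)$-correctable. With probability at least $1-1/N$, every growth path satisfies*

$$\|\hat f-f^\circ\|^2+\lambda\hat m\le C_0\Big(\frac{\varepsilon^2}{\gamma^2}+\frac{n\lambda\log N}{\gamma^3}\Big),$$

*where $C_0$ is a universal constant.*

## 5. Application

### 5.1. Well-posed Local Equations

Let $\beta>1$, $A>0$ and $0<\mu<1$. The Hölder ball $C^\beta_A$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $A$, and whose derivatives of that order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $A$.

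Fix a stencil $S\subset G$ and put $q=a+|S|$. The residual of (1) is

$$\Phi_x(u)_t=u_t-g(x_t,u_{t+S}).$$

**Definition 4 (Well-posed class).** A rule $g\in C_A^\beta([-1,1]^q)$ is well-posed if, for every $x$, the map $\Phi_x$ has a zero $u^\circ(x)\in[-1,1]^G$ and

$$\|\Phi_x(u)\|_{\ell^2}\ge\mu\,\|u-u^\circ(x)\|_{\ell^2}\qquad\text{for all }u\in[-1,1]^G.\tag{3}$$

The class $\mathcal W$ consists of the resulting functions $f^\circ(x)=u^\circ(x)_0$.

Condition (3) holds, for a suitable $\mu$, if the right side of (1) defines a self-map of the cube with an iterate that is an $\ell^2$ contraction. It also holds for *monotone* equations, meaning those with

$$\langle\Phi_x(u),u-u^\circ\rangle\ge\mu\|u-u^\circ\|_{\ell^2}^2.$$

It further covers linear equations whose symbol stays away from zero, and their small smooth perturbations, provided the solutions lie in the cube. An example is $u_t=1.6u_{t+1}-0.8u_{t+2}+cx_t$ with small $c$. Its symbol $1-1.6z+0.8z^2$ has no zero on the unit circle, but its real part changes sign there. On long cycles this equation is neither contractive nor monotone.

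Write $S_0=S\cup\{0\}$, $K=|S_0|$ and $L=1+A$. Let $\Sigma_r$ be the set of sums of $r$ elements of $S_0-S_0$, with $\Sigma_0=\{0\}$. These sets increase with $r$, and $|\Sigma_r|\le(r+1)^{K^2}$.

**Theorem 3.** *There are $r,h_0,C$, depending only on $(a,|S|,\beta,A,\mu)$, with the following property. Suppose $W\supset\Sigma_r$, $k\ge\beta-1$ and $B\ge C$. For every power of two $h\in[1/B,h_0]$, every $f^\circ\in\mathcal W$ is*

$$\Big(Ch^{-q},\ \frac{\mu^2}{4K^2L^2},\ Ch^\beta\Big)\text{-correctable}.$$

*For monotone equations, $W\supset S_0$ suffices, and $C,h_0$ do not depend on $\mu$.*

**Corollary 1.** *Let $W$ and $k$ be as in Theorem 3, and let $N$ be large enough. For every $f^\circ\in\mathcal W$, with probability at least $1-2/N$, the algorithm of Theorem 1 produces a growth path, and every growth path satisfies*

$$\|\hat f-f^\circ\|^2\le C\Big(\frac{\log^3N}{N}\Big)^{\frac{2\beta}{2\beta+q}},\qquad \hat m=\tilde O\big(N^{\frac q{2\beta+q}}\big).$$

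*In particular, clipped networks with at most $M$ blocks approximate $f^\circ$ in $L^2$ with error $\tilde O(M^{-\beta/q})$.*

The learner needs a sufficiently large window and degree, and an upper bound on $\sigma$. It adapts to $S$, $\beta$, $A$ and $\mu$. An unnecessarily large window does not change the exponent.

For monotone equations the constant is $O(\mu^{-6})$. In general, our proof gives a constant that is exponential in a power of $1/\mu$.

### 5.2. Minimax Optimality

**Theorem 4.** *Let $0\notin S$ and let $X$ be uniform on $\mathcal X$. There is $c>0$ such that, for large $N$, every estimator $\tilde f$ satisfies*

$$\sup_{f^\circ\in\mathcal W}\mathbb E\|\tilde f-f^\circ\|^2\ge cN^{-\frac{2\beta}{2\beta+q}}.$$

## 6. The Role of Depth and Repetition

In this section $G=\mathbb Z_D$, $S=\{1\}$, $a=1$, and $X$ is uniform. Corollary 1 gives approximation error $\tilde O(M^{-\beta/2})$ and squared estimation error $\tilde O(N^{-\beta/(\beta+1)})$ for every $D$. Fix any $\kappa\ge1$, and let $M$ and $N$ be large.

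A block-sparse FNN is an affine function of the outputs of $M$ parallel ReLU networks, each of which reads all of $x$. A linear estimator has the form $\sum_iY^i\varphi_i(\cdot\,;X^1,\dots,X^N)$. Kernel ridge regression with any fixed kernel is an example.

**Theorem 5.**

*(a) Let $\log M\le D\le\log^\kappa M$. Consider block-sparse FNNs with $M$ blocks of depth at most $\kappa\log M$. Suppose their widths and block parameters are bounded by $\log^\kappa M$, and their final-layer parameters by $M^\kappa$. Some $f^\circ\in\mathcal W$ is at $L^2$ distance at least*

$$\exp\big(-C\sqrt{\log M\,\log\log M}\big)=M^{-o(1)}$$

*from all of them.*

*(b) If $D\ge\log N$, every linear estimator has worst-case mean squared error at least $\exp(-C\sqrt{\log N})=N^{-o(1)}$ on $\mathcal W$.*

These size bounds include the scaling in $M$ used by Oono and Suzuki. Thus ResNet-type CNNs can be superpolynomially more efficient than the block-sparse FNNs in their theory. We do not claim this against arbitrary sparse FNNs.

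To isolate the effect of repetition, let $\mathcal W'$ be the class obtained by imposing one rule at site $0$ and another rule at all other sites. Both rules lie in $C_A^\beta$, take values in $[-1,1]$, and are $(1-\mu)$-Lipschitz in $u_{t+1}$.

A statistical query (SQ) algorithm submits functions $\varphi(x,y)\in[-1,1]$. It receives $\mathbb E\varphi(X,Y)$ up to an adversarial error, called the tolerance.

**Theorem 6.**

*(a) On $\mathcal W$, some SQ algorithm with $N^{O(1)}$ queries of tolerance $N^{-O(1)}$ has error $N^{-\Omega(1)}$.*

*(b) On $\mathcal W'$, some estimator using $N$ samples has squared error $O_P(N^{-\beta/(\beta+1)})$.*

*(c) Let $D\ge\kappa\log N$. For every SQ algorithm with $N^\kappa$ queries of tolerance $N^{-\kappa}$, there are a target in $\mathcal W'$ and valid answers for which its error is at least $\exp(-C\sqrt{\log N})$ with probability at least $1/2$.*

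## 7. Conclusion

A narrow ResNet-type CNN, grown block by block, learns the solution of any well-posed smooth local equation at nearly the rate for estimating the equation directly. Depth lets later blocks correct earlier ones, and weight sharing carries the supervision from one site to all the others. In the setting of Section 6, repetition gives a computational advantage even where it does not improve the statistical exponent.

Our results use periodic boundaries, finite-precision weights and a least squares block solver. We have not shown that gradient descent from a random initialization satisfies (2). Equations with additional fields that are never labelled also remain open. So does the question of whether pooling can remove the dependence on $\mu$ under mesh refinement.

# Appendix

## A. Proof of Theorem 1

### A.1. Basic Blocks

Let $T$ be the tent map on $[0,1]$. By Yarotsky (2017, proof of Proposition 2), the function

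$$s_j(y)=y-\sum_{i=1}^j4^{-i}T^{\circ i}(y)$$

takes values in $[0,1]$ and satisfies $0\le s_j(y)-y^2\le4^{-j-1}$. For $y,y'\in[-1,1]$, the number $s_j(|y+y'|/2)-s_j(|y-y'|/2)$ therefore lies in $[-1,1]$ and is within $4^{-j-1}$ of $yy'$.

Iterating gives, for each monomial of degree at most $k$, a ReLU network with values in $[-1,1]$ and error at most $B^{-2}$. It has constant width, depth $O(\log B)$ and $O(\log B)$-bit weights. Monomials of degree at most one need no layers.

A basic block is specified by a shifted box $R+o=\prod_j[l_j,r_j)$ and a polynomial in $\mathcal P$ with coefficients in $B^{-1}\mathbb Z$. Let $P$ be this polynomial with the monomials replaced by their network approximations. Put

$$V(z)=B^6\sum_{j=1}^Q\big[(l_j-z_j)_++(z_j-r_j)_+\big].$$

The first layer gathers $v=v_0$ and $z=Z_f(x)$, using $\bar y=(y+1)_+-(y-1)_+-1$. All later layers act sitewise. The block adds

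$$\big((P-v)_+-V\big)_+\qquad\text{and}\qquad\big((v-P)_+-V\big)_+$$

to the positive and negative designated channels respectively. The new prediction is $P$ where $V=0$. It remains $v$ where $V\ge|P-v|$.

These blocks have the sizes stated in Section 3.2. Varying the constant coefficient shows that $|\mathcal B|\ge2B^2$.

### A.2. One Step

Let $(R,p)$ attain $\mathrm{Gain}(f)$. Round the coefficients of $p$ and use the clean offset. Then

$$|P-p|\le2d/B\le\frac1{3N^2},\qquad |P|\le B^2,\qquad |f(X^i)|\le N+N^{3/2}\le B.$$

At a sample outside $R+o$ we have $V\ge B^3/2\ge|P-v|$, so the prediction is unchanged. At a sample inside, it becomes $P$.

Since the gain is nonnegative, the contribution of $p$ to the empirical error on $R+o$ is at most $N^2$. By Cauchy-Schwarz, replacing $p$ by $P$ increases it by at most

$$\frac{2N}{3N^2}+\frac1{9N^4}\le\frac1N.$$

If the gain is below $1/N$, use a box containing no data instead. This proves the first claim. The errors never exceed $\hat{\mathcal R}(0)\le N^2$, so the step can be repeated. Inequality (2) holds because $\lambda\ge1/N$.

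Each sample lies in $O(\log^QN)$ shifted boxes. Once the Gram matrices are accumulated, each occupied box requires a convex quadratic program of constant size. Updating all sites of all samples costs $\tilde O(DN)$, and there are $N$ steps. ∎

## B. Proof of Theorem 2

Write $\hat E(\phi)=\hat{\mathcal R}(\phi)-\hat{\mathcal R}(f^\circ)$.

**Lemma 1.** *Fix a measurable $\phi$, $0<\eta\le1$ and $t>0$. Each of the following holds with probability at least $1-e^{-t}$, the second provided $|\phi|\le3$:*

$$\hat E(\phi)\ge(1-\eta)\|\bar\phi-f^\circ\|^2-\frac{\nu t}{\eta N},\tag{4}$$

$$\hat E(\phi)\le(1+\eta)\|\phi-f^\circ\|^2+\frac{\nu t}{\eta N}.\tag{5}$$

*Proof.* With $\Delta=\phi-f^\circ$, the quantity $\hat E(\phi)$ is an average of independent copies of $\Delta^2-2\xi\Delta$. For $s=\pm\eta/\nu$,

$$\mathbb E\big[e^{s(\Delta^2-2\xi\Delta)}\mid X\big]=e^{(s+2s^2\sigma^2)\Delta^2}.$$

For $s<0$ the coefficient in the exponent is negative, so clipping $\phi$ only increases the right side. In both cases we may thus assume $\Delta^2\le16$. Using $e^y\le1+y+y^2$ for $|y|\le1$, the expectation is at most $\exp((s+\nu s^2)\|\Delta\|^2)$. Chernoff's bound gives both claims. ∎

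**The good event.** Before seeing the data, fix a patchwork as in Definition 3 for every network $f$. For each offset $o$, let $\phi_{f,o}$ equal $p_j(Z_f)$ where $Z_f\in R_j+o$. Since $o<1/B$, we have $|\phi_{f,o}|\le3$ and $|\phi_{f,o}-f^\circ|\le\mathrm{err}$.

For networks $f$ with $m$ blocks, take $t=(m+2)\log(2|\mathcal B|)$ and apply:

- (4) to each $f$, with $\eta=1/2$ and with $\eta=\gamma/4$;
- (5) to each $\phi_{f,o}$, with $\eta=\gamma/4$;
- for $m=0$, (5) to the zero function, with $\eta=1/2$.

There are at most $|\mathcal B|^{m+1}$ events at level $m$. The total failure probability is at most $1/|\mathcal B|\le1/N$. Assume that none fails.

**Progress.** Put $\hat E_m=\hat E(f_m)$, $e_m=\|\bar f_m-f^\circ\|$ and $b_m=(m+2)\lambda/\gamma$. Let $\phi=\phi_{f_m,o}$, where $o$ is the offset used in $\mathrm{Gain}(f_m)$. By convexity,

$$\|\phi-f^\circ\|^2\le(1-\gamma)e_m^2+\varepsilon^2/\gamma.$$

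Since $(1+\gamma/4)(1-\gamma)\le(1-\gamma/2)(1-\gamma/4)$, inequalities (5) and (4) give

$$\hat E(\phi)\le(1-\gamma/2)\hat E_m+2b_m+2\varepsilon^2/\gamma .$$

The gains of the individual pieces of the patchwork sum to $\hat E_m-\hat E(\phi)$. Hence

$$n\,\mathrm{Gain}(f_m)\ge\tfrac\gamma2\hat E_m-2b_m-2\varepsilon^2/\gamma.$$

Let $m_0=\lceil4n\gamma^{-1}\log N\rceil$. If $m_0>N$, the theorem is immediate, because its left side is at most $4+\lambda N$ and $\lambda N\ge1$. Otherwise put

$$U=\frac4\gamma\Big(b_{m_0}+\frac{\varepsilon^2}\gamma+n\lambda\Big).$$

For $m<m_0$, (2) yields

$$\hat E_{m+1}-U\le\Big(1-\frac\gamma{4n}\Big)(\hat E_m-U).$$

Since $\hat E_0\le3/2+\lambda$ and $U\ge\lambda$, we get $\hat E_{m_0}\le U+2/N$.

**Selection.** By (4) with $\eta=1/2$ and the definition of $\hat m$,

$$\tfrac12(e_{\hat m}^2+\lambda\hat m)\le\hat E_{\hat m}+\lambda\hat m+\lambda\le U+2/N+\lambda m_0+\lambda .$$

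Substituting $U$ and $m_0$ proves the theorem. ∎

## C. Proofs of Theorem 3 and Corollary 1

### C.1. Proof Overview

We first show that a bounded window of the input determines the solution to any fixed accuracy. We then find a descent direction of the form "Jacobian entry times residual". Finally, we approximate the two factors at different resolutions.

Write $\Phi_x(u)_t=F(x_t,u_{t+S_0})$, where $F(x,v)=v_0-g(x,v_S)$. Both $F$ and its first derivatives are bounded by $L$. By (3), the solution is unique and continuous in $x$. Uniqueness gives $u^\circ(x)_t=f^\circ(\tau_tx)$.

### C.2. Locality

**Lemma 2.** *For every $\omega>0$ there are $r\ge1$ and $h_0>0$, depending only on $(\omega,a,K,A,\mu)$, with the following property. If $|x_t-x_t'|_\infty\le3h_0$ for all $t\in\Sigma_r$, then $|u^\circ(x)_t-u^\circ(x')_t|\le\omega$ for all $t\in\Sigma_1$.*

*Proof.* First suppose that $x=x'$ on $\Sigma_\ell$. Let $u,u'$ be the two solutions, and put

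$$w=u'-u,\qquad E_j=\sum_{t\in\Sigma_j}w_t^2.$$

For $1\le j\le\ell$, let $v$ equal $u'$ on $\Sigma_j$ and $u$ elsewhere.

If $t+S_0\subset\Sigma_j$, then $\Phi_x(v)_t=\Phi_{x'}(u')_t=0$. Otherwise $t+S_0$ misses $\Sigma_{j-1}$, since any two of its elements differ by an element of $\Sigma_1$. Comparing with $\Phi_x(u)_t=0$ then gives

$$|\Phi_x(v)_t|\le L\sum_{s\in S_0:\ t+s\in\Sigma_j\setminus\Sigma_{j-1}}|w_{t+s}|.$$

By (3) and Cauchy-Schwarz,

$$\mu^2E_j\le\|\Phi_x(v)\|_{\ell^2}^2\le K^2L^2(E_j-E_{j-1}).$$

Thus $E_{j-1}\le(1-\mu^2/(KL)^2)E_j$, and

$$w_0^2\le4(\ell+1)^{K^2}\Big(1-\frac{\mu^2}{K^2L^2}\Big)^\ell.$$

Choose $\ell$ so that this is at most $\omega^2/4$, and set $r=\ell+1$. After shifting, we find that inputs agreeing on $\Sigma_r$ have solutions within $\omega/2$ on $\Sigma_1$.

For general $x,x'$, let $x''$ equal $x'$ on $\Sigma_r$ and $x$ elsewhere. The preceding bound compares $x''$ with $x'$. To compare $x''$ with $x$, use (3):

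$$\mu\|u^\circ(x'')-u^\circ(x)\|_{\ell^2}\le\|\Phi_x(u^\circ(x''))\|_{\ell^2}\le3aAh_0|\Sigma_r|^{1/2}.$$

For small $h_0$ the right side is at most $\mu\omega/2$. ∎

### C.3. A Descent Direction

Fix a measurable $f$. Define the random fields

$$u_t=\bar f(\tau_tX),\qquad e_t=u_t-u^\circ(X)_t,\qquad\Phi_t=\Phi_X(u)_t.$$

Put $E=\|e_0\|$ and $\rho=\|\Phi_0\|$. Squaring (3) and using shift invariance gives $\rho\ge\mu E$.

The fundamental theorem of calculus gives

$$\Phi_t=\sum_{s\in S_0}J_{t,s}\,e_{t+s},\qquad J_{t,s}=\int_0^1\partial_{v_s}F\big(X_t,(u^\circ+y e)_{t+S_0}\big)\,dy,$$

with $|J_{t,s}|\le L$. All these fields are shift-equivariant functions of $X$, so

$$\rho^2=\sum_{s\in S_0}\mathbb E[\Phi_0J_{0,s}e_s]=\sum_{s\in S_0}\mathbb E[\Phi_{-s}J_{-s,s}e_0].$$

Choose $s$ whose term is at least $\rho^2/K$. Write $J=J_{-s,s}$ and $\zeta=1/(KL^2)$. Then

$$\|e_0-\zeta J\Phi_{-s}\|^2\le E^2-\frac{2\zeta\rho^2}K+\zeta^2L^2\rho^2=E^2-\frac{\rho^2}{K^2L^2}.$$

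Using $\sqrt{E^2-y}\le E-y/(2E)$ and $\rho\ge\mu E$, we obtain

$$\|e_0-\zeta J\Phi_{-s}\|\le E-\frac{\mu\rho}{2K^2L^2}.\tag{6}$$

This also holds when $E=0$, since then $\rho=0$.

### C.4. The Patchwork

The factor $J$ depends on $X_{-s}$ and on the values of $u$ and $u^\circ$ on $S_0-s\subset\Sigma_1$. Since $\beta>1$, the derivatives of $F$ have a modulus of continuity that is uniform over the class. Choose $\omega$ so that changing each of these arguments by at most $\omega$ changes $J$ by at most $\mu/(4K)$. Take $r,h_0$ from Lemma 2, and decrease $h_0$ to a power of two with $3h_0\le\omega$.

Partition $[-2,2)^Q$ into boxes with the following side lengths:

- $h$ in the $q$ coordinates $(x_{-s},u_{S-s})$;
- $h_0$ in the other coordinates belonging to sites of $\Sigma_r$;
- $4$ in all remaining coordinates.

There are at most $Ch^{-q}$ boxes.

If $R_j^+$ contains no value of $Z_f$, put $p_j=0$. Otherwise, let $\alpha_j$ be the value of $J$ at one input with $Z_f\in R_j^+$. Lemma 2 shows that

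$$|J-\alpha_j|\le\frac\mu{4K}\qquad\text{whenever }Z_f\in R_j^+.$$

Let $T_j$ be the Taylor polynomial of $g$ of degree $\lceil\beta\rceil-1$, taken at the corresponding point $(x_{-s},u_{S-s})$. Its error on $R_j^+$ is at most $\varepsilon=Ch^\beta$. We may take $h_0$ small enough that $\varepsilon\le1$. Define

$$p_j=u_0-\zeta\alpha_j\big(u_{-s}-T_j(x_{-s},u_{S-s})\big).$$

Its coefficients are bounded by a constant, and $|p_j|\le1+\zeta L(L+\varepsilon)\le3$ on $R_j^+$. We have therefore defined a patchwork. Pointwise,

$$\mathrm{err}\le|e_0-\zeta J\Phi_{-s}|+\frac{\mu}{4K^2L^2}|\Phi_{-s}|+\varepsilon.$$

Together with (6), this gives

$$\|\mathrm{err}\|\le E-\frac{\mu\rho}{4K^2L^2}+\varepsilon\le\Big(1-\frac{\mu^2}{4K^2L^2}\Big)E+\varepsilon .$$

For a monotone equation, $\mathbb E[e_0\Phi_0]\ge\mu E^2$ and $\rho\le KLE$. With $\zeta=\mu/(KL)^2$, we get

$$\|e_0-\zeta\Phi_0\|^2\le\Big(1-\frac{\mu^2}{K^2L^2}\Big)E^2.$$

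Use the same polynomials with $s=0$ and $\alpha_j=1$, and subdivide only the $q$ coordinates $(x_0,u_S)$. This proves Theorem 3. ∎

For Corollary 1, apply Theorems 2 and 3 with $h\asymp(\lambda\log N)^{1/(2\beta+q)}$. For large $N$, the condition $\max_i|Y^i|\le N$ in Theorem 1 fails with probability at most $1/N$. The approximation statement follows by taking any sample on the good event and eliminating $N$. ∎

## D. Proof of Theorem 4

Put $\theta=\min(1/4,A/2)$. Let $\chi$ be a smooth nonzero function with values in $[0,1]$, supported inside the unit cube. Place $\asymp h^{-q}$ disjoint cubes of side $h$, with corners $z_j$, in $\Omega=[-\theta/2,\theta/2]^q$. For a binary vector $w$ and $z=(x,v)$, define

$$g_w(z)=\theta x^{(1)}+ch^\beta\sum_jw_j\chi\big((z-z_j)/h\big).$$

Choose $c$ so small that the second term lies in $C^\beta_{A/2}$, is bounded by $\theta/2$, and has sup-norm Lipschitz constant at most $\min(1/4,1-\mu)/K$. The right side of (1) then maps the cube into itself and contracts by a factor of at most $1-\mu$ in $\ell^2$. Its solution defines $f_w\in\mathcal W$.

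Let $Z^w=(X_0,u^\circ(X)_S)$ under the rule $g_w$. In the identity

$$f_w-f_{w'}=(g_w-g_{w'})(Z^w)+\big[g_{w'}(Z^w)-g_{w'}(Z^{w'})\big],$$

the bracket has norm at most $\|f_w-f_{w'}\|/4$, by shift invariance. Hence

$$\tfrac45\|(g_w-g_{w'})(Z^w)\|\le\|f_w-f_{w'}\|\le\tfrac43ch^\beta.\tag{7}$$

We claim that the law of $Z^w$ dominates $2^{-q}$ times Lebesgue measure on $\Omega$. Condition on all inputs except $y=(X_s^{(1)})_{s\in S}$. This fixes $X_0$, because $0\notin S$.

The map $\Psi(y)=u^\circ_S$ is $1$-Lipschitz in the sup norm, by the bounds on $\theta$ and on the perturbation. It has the form $\theta y+e(y)$ with $|e|_\infty\le\theta/2$. For any $v\in[-\theta/2,\theta/2]^S$, Brouwer's theorem applied to $y\mapsto(v-e(y))/\theta$ shows that $v$ lies in the image of $\Psi$.

A map that is $1$-Lipschitz in the sup norm does not increase volume. Every Borel subset of $[-\theta/2,\theta/2]^S$ therefore has a preimage of at least the same volume. Integrating over the conditioned inputs proves the claim.

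The Varshamov-Gilbert bound supplies $\exp(c'h^{-q})$ vectors that pairwise differ in a fixed fraction of their entries. By the claim and (7), their targets have mutual distances of order $h^\beta$. The Kullback-Leibler divergences between their sample laws are $O(Nh^{2\beta}/\sigma^2)$. Take $h$ to be a small constant times $N^{-1/(2\beta+q)}$ and apply Fano's inequality (Tsybakov, 2009, Chapter 2). ∎

## E. Proofs of Theorems 5 and 6

### E.1. A Nearly Orthogonal Family

Put $\theta=\min(1/20,A/3,(1-\mu)/2)$ and $\ell=\lceil\beta\rceil+1$. For a large prime $m$, set

$$h=m^{-(\beta+2+\ell)},\qquad\alpha=ch^\beta,$$

where $c\le\theta/2$ is a small constant.

A *codeword* $w\in\{1,\dots,m\}^m$ is the list of values of a polynomial over $\mathbb F_m$ of degree at most $\sqrt m$. There are at least $m^{\sqrt m}$ codewords, and any two agree in at most $\sqrt m$ places.

Divide $[-1,1]$ into $m$ equal intervals. On the $i$-th interval, with rescaled coordinate $y\in[-1,1]$, define

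$$b_w(x)=c\,m^{-\beta-1}w_i(1-y^2)^\ell.$$

For small $c$ we have $b_w\in C^\beta_\theta$. The two rules

$$g_w(x,v)=b_w(x)+\theta v,\qquad g_w'(x,v)=g_w(x,v)+\alpha\cos(v/h)$$

lie in $C_A^\beta$, take values in $[-1,1]$ and are $2\theta$-Lipschitz in $v$. They define targets $f_w,f_w'\in\mathcal W$. Let $u$ solve the first rule, and put

$$U_w=\frac{u_1}h=\frac1{h(1-\theta^D)}\sum_{j=0}^{D-1}\theta^jb_w(X_{1+j}),\qquad\psi_w=\cos U_w.$$

If $u'$ solves the second rule, the difference $\Delta=u'-u$ satisfies $\Delta_t=\theta\Delta_{t+1}+\alpha\cos(u'_{t+1}/h)$. Thus $|\Delta_t|\le\alpha/(1-\theta)$. Since $\alpha/h\le\theta$, we have pointwise

$$|f'_w-f_w-\alpha\psi_w|\le2\theta|\Delta_1|\le\alpha/9.\tag{8}$$

**Lemma 3.** *Let $m$ be large and $D\ge\log m$. Put*

$$\delta=\exp\Big(-\frac{\log^2m}{4\log(1/\theta)}\Big),\qquad n=\lfloor1/\delta\rfloor.$$

*Then $\|\psi_w\|\ge0.7$, and $|\langle\psi_w,\psi_{w'}\rangle|\le\delta$ for $w\ne w'$. For every set $I$ of $n$ codewords and every $\phi\in L^2$,*

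$$\sum_{w\in I}|\langle\phi,\psi_w\rangle|^2\le2\|\phi\|^2.\tag{9}$$

*Inequality (9) also holds with $e^{\mathrm ilU_w}$ in place of $\psi_w$, for each integer $l\neq0$.*

*Proof.* Van der Corput's lemma (Stein, 1993, Chapter VIII, Proposition 2) states that if $p\ge2$ and $|\phi^{(p)}|\ge1$ on an interval, then the integral of $e^{\mathrm i\omega\phi}$ over it has modulus at most $C_p|\omega|^{-1/p}$. We apply it to $(1-y^2)^\ell$ with $p=2\ell$.

For $w\ne w'$, the expectation $\mathbb Ee^{\mathrm il(U_w-U_{w'})}$ is a product over $j$. Consider a factor with $\theta^j\ge1/m$. On every interval where $w_i\ne w_i'$, its frequency is at least $cm^\ell$ in absolute value. The remaining intervals have total probability at most $m^{-1/2}$. The factor therefore has modulus at most $Cm^{-1/2}\le m^{-1/4}$.

There are at least $\log m/\log(1/\theta)$ such factors, so the product has modulus at most $\delta$. The same argument bounds $|\mathbb Ee^{\mathrm i(U_w+U_{w'})}|$ by $\delta$, including when $w=w'$.

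The product formula for cosines now gives the first two claims. Both Gram matrices on $I$ have absolute row sums at most $1+n\delta\le2$, which gives (9). ∎

Below we choose $m$ by Bertrand's postulate. In each case the hypothesis on $D$ gives $D\ge\log m$, and $\alpha=\exp(-O(\log m))$.

### E.2. Proof of Theorem 5

**(a)** Put $\Lambda=\log M\log\log M$. Each output unit of a block has polylogarithmically many parameters. By induction over the layers, both its sup norm and its Lipschitz constant in those parameters are at most $e^{O(\Lambda)}$.

Round the parameters to a grid of mesh $e^{-C\Lambda}$, normalize, and include the constant function. This gives a set $\mathcal D$ of $\exp(\log^{O(1)}M)$ functions of norm at most one. Every network under consideration is within $1/M$ of a combination of elements of $\mathcal D$ whose coefficients have $\ell^1$ norm at most $H=e^{O(\Lambda)}$.

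Take $\log m\asymp\sqrt\Lambda$, with a constant large enough that

$$H\sqrt{2/n}+1/M\le\alpha/12.$$

By (9), each $\phi\in\mathcal D$ satisfies $|\langle\phi,\psi_w\rangle|^2>2/n$ for fewer than $n$ codewords. Since $n|\mathcal D|<m^{\sqrt m}$, some $w$ is exceptional for no $\phi$. Every network $f$ under consideration then has $|\langle f,\psi_w\rangle|\le\alpha/12$.

On the other hand, (8) gives

$$\langle f'_w-f_w,\psi_w\rangle\ge\alpha(0.49-1/9)\ge\alpha/3.$$

One of $f_w,f'_w$ thus has inner product at least $\alpha/6$ in absolute value with $\psi_w$. It is at distance at least $\alpha/12$ from every such network.

**(b)** Take $\log m\asymp\sqrt{\log N}$ so that $n\ge200N$, and fix $n$ codewords. Given the inputs, the estimator lies in a subspace $V$ of dimension at most $N$ that does not depend on the target.

Apply (9) to an orthonormal basis of $V$. The projections of the $\psi_w$ onto $V$ have average norm at most $\sqrt{2N/n}\le0.1$. Hence the average of $\mathrm{dist}(\psi_w,V)$ is at least $0.6$.

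By (8), the average of $\mathrm{dist}(f_w,V)+\mathrm{dist}(f'_w,V)$ is at least $(0.6-1/9)\alpha$. Taking expectations over the inputs, one of these $2n$ targets has expected error at least $\alpha/5$. Its mean squared error is at least $\alpha^2/25$. ∎

### E.3. Proof of Theorem 6

**(a)** Take $W$ and $k$ as in Theorem 3, and start from $f=0$. For each box $R$ and each $p\in\mathcal P$ with coefficients in $B^{-1}\mathbb Z$, form the candidate $\phi$ equal to $\bar p(Z_f)$ where $Z_f\in R$, and to $f$ elsewhere. There are $N^{O(1)}$ candidates, and $f$ is one of them.

After truncating $Y$ at $N$ and rescaling, one query of tolerance $N^{-4}$ estimates

$$\mathbb E[\phi^2-2Y\phi]=\|\phi-f^\circ\|^2-\|f^\circ\|^2$$

to within $N^{-2}$. Replace $f$ by the best candidate.

Apply Theorem 3 with $h\asymp N^{-1/(2q)}$. It gives patchworks with at most $n'\asymp\sqrt N$ pieces and $\varepsilon=N^{-\Omega(1)}$. Round their coefficients and sum the gains of their pieces. Each step lowers $e^2=\|f-f^\circ\|^2$ by at least

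$$\frac{\gamma e^2-(\varepsilon+1/N)^2/\gamma}{n'}-\frac2{N^2}.$$

After $N$ steps, $e^2=O(\varepsilon^2+1/N)$.

**(b)** Changing both rules by at most $\varepsilon$ in the sup norm changes the solution by at most $\varepsilon/\mu$. The entropy bound for Hölder balls thus gives $\mathcal W'$ an $\varepsilon$-net whose cardinality has logarithm $O(\varepsilon^{-2/\beta})$. By Lemma 1 and a union bound, least squares over this net has squared error $O_P(\varepsilon^2+\varepsilon^{-2/\beta}/N)$. Optimize over $\varepsilon$.

**(c)** Impose the rule $\alpha\cos(v/h)$ at site $0$ and $g_w$ elsewhere. Call the resulting target $\tilde f_w\in\mathcal W'$. Its solution differs from that of $g_w$ by at most $2\theta^{D-1}$ at site $1$, so

$$|\tilde f_w-\alpha\psi_w|\le\theta^{D-1}=o(N^{-\kappa}).\tag{10}$$

Take $\log m\asymp\sqrt{\log N}$ so that $3/\sqrt n\le N^{-\kappa}/2$.

For a query $\varphi$, the map $y\mapsto\mathbb E\varphi(x,y+\xi)$ is $1/\sigma$-Lipschitz. For large $N$, the periodic function

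$$\Psi(x,u)=\mathbb E\varphi(x,\alpha\cos u+\xi)=\sum_{l\in\mathbb Z}a_l(x)e^{\mathrm ilu}$$

is therefore $1$-Lipschitz in $u$. Parseval's identity gives $\sum_ll^2\|a_l\|^2\le1$, and hence $\sum_{l\ne0}\|a_l\|<2$. By Lemma 3 and Minkowski's inequality, every set $I$ of $n$ codewords satisfies

$$\sum_{w\in I}\big|\mathbb E\Psi(X,U_w)-\mathbb Ea_0(X)\big|^2\le9.$$

Together with (10), this shows that $\mathbb Ea_0(X)$ is a valid answer for all but fewer than $n$ of the targets $\tilde f_w$. Let the oracle give this answer whenever it is valid.

Fix the random seed of the algorithm. It receives identical answers, and returns the same function, for all but $nN^\kappa=o(m^{\sqrt m})$ codewords. By Lemma 3 and (10), distinct targets are more than $2\alpha/3$ apart. The output is thus within $\alpha/3$ of at most one of them. Averaging over codewords and seeds gives a target on which the error exceeds $\alpha/3$ with probability at least $1/2$. ∎
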